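# How Many Centers Does Socially Fair $k$-Means Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For ordinary $k$-means, $O_\varepsilon(k)$ centers suffice to come within $1+\varepsilon$ of the best $k$-clustering in polynomial time. We determine when this remains true for socially fair $k$-means, which minimizes the largest average cost among $m$ groups in Euclidean space of arbitrary dimension. With $O(k)$ centers, every fixed ratio above $1$ is achievable if $m=O(k)$. For unrestricted $m$, every fixed ratio above $2$ is achievable and every fixed ratio below $2$ is NP-hard. We also find the trade-off below this threshold. Fix $1<\alpha<2$, let $m/k$ be a sufficiently large constant, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The number of centers that a randomized polynomial-time $\alpha$-approximation needs is then $\Theta\big((2-\alpha)\,k\ln(m/k)\big)$, with absolute implied constants. For $\alpha<3/2$ it is $(1+o(1))\,k\ln(m/k)$ as $m/k$ grows.

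## 1 Introduction

The $k$-means objective averages cost over a whole population, so a good clustering can serve part of that population badly. Ghadiri, Samadi and Vempala [1] documented this effect on census and credit data. They proposed *socially fair $k$-means*, in which a clustering is judged by the average cost of its worst-off group. Abbasi, Bhaskara and Venkatasubramanian [2] proposed the same objective independently.

In the experiments of [1], which have at most five groups, fairness is nearly free. The approximation guarantee of [1], however, loses a factor equal to the number of groups. That number becomes large when groups are defined by combinations of attributes, such as age, language and district. With exactly $k$ centers, some loss is unavoidable [5].

In many applications $k$ is only a rough target, and one can pay for quality with extra centers. For ordinary $k$-means, a constant factor more centers buys any ratio above $1$ [9]. For the fair objective with arbitrarily many groups, the best guarantee we know of in the literature with $O(k)$ centers stays above $4$ [4].

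> *How many centers must an efficient algorithm open to serve every group almost as well as the optimal fair $k$-clustering serves its worst-off group?*

### 1.1 Our results

We answer this question up to constant factors for every ratio other than $2$, when $m/k$ is a large constant. For ratios below $3/2$ we also find the leading constant.

Call a set of centers, of any size, *$\alpha$-approximate* if its fair cost is at most $\alpha$ times the optimal fair cost with $k$ centers. The dimension is part of the input, and centers may be placed anywhere.

**Theorem 1.** *Fix $\alpha>1$ and let $\rho=\max\{m/k,16\}$. An $\alpha$-approximate set can be found in expected polynomial time using at most:*

- *(a) $\beta k$ centers, if $\alpha>2$ and $\beta>\alpha/(\alpha-2)$ is fixed. This algorithm is deterministic, and its centers are data points.*
- *(b) $k\ln\rho+O_\alpha(k\ln\ln\rho)$ centers.*
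- *(c) $K(2-\alpha)\,k\ln\rho+O_\alpha(k)$ centers, if $\alpha<2$. Here $K$ is an absolute constant.*

*The exponent of the running time depends on $\alpha$, and in (a) also on $\beta$.*

**Theorem 2.** *Fix $1<\alpha<2$ and let $q=\lfloor 1/(2-\alpha)\rfloor$.*

- *(a) For every constant $\beta$, it is NP-hard to find an $\alpha$-approximate set of at most $\beta k$ centers.*
- *(b) Fix an integer $\rho$ that is sufficiently large in terms of $\alpha$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds an $\alpha$-approximate set of at most $\frac kq(\ln\rho-K'\ln\ln\rho)$ centers on all instances with $m\le\rho k$. Here $K'$ is an absolute constant.*

*Both statements hold when the data are $0/1$ vectors and every group is a single point.*

We have $1/q\ge 2-\alpha$, and $q=1$ for $\alpha<3/2$. So for large constant $m/k$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the theorems give the following table.

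| Fixed ratio $\alpha$ | Centers necessary and sufficient |
|---|---|
| $1<\alpha<3/2$ | $(1+o(1))\,k\ln(m/k)$ |
| $3/2\le\alpha<2$ | $\Theta\big((2-\alpha)\,k\ln(m/k)\big)$ |
| $\alpha>2$ | $\Theta_\alpha(k)$, for every $m$ |

By Theorem 1(b), $O_\varepsilon(k)$ centers give ratio $1+\varepsilon$ whenever $m=O(k)$, as they do for ordinary $k$-means. For unrestricted $m$ the threshold is $2$, and data points already attain it. In that regime, moving centers off the data, as the Fair-Lloyd algorithm of [1] does, cannot improve the worst-case ratio.

### 1.2 Fair $k$-means with extra centers: Objective and Algorithm

The input is a set $U\subset\mathbb Q^d$ of $n$ points, nonempty groups $A_1,\dots,A_m$ whose union is $U$, and an integer $1\le k\le n$. The algorithms allow the groups to overlap. For a finite set $C\subset\mathbb R^d$, let
$$D(p,C)=\min_{c\in C}\|p-c\|^2,\qquad f_j(C)=\frac1{|A_j|}\sum_{p\in A_j}D(p,C),\qquad \Phi(C)=\max_j f_j(C).$$
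Let $\mathrm{OPT}=\min_{|C|\le k}\Phi(C)$. We write $C+c$ for $C\cup\{c\}$.

Algorithm 1 gives Theorem 1(c).

> **Algorithm 1: Merge-and-Repair**
> 1. Solve a linear relaxation, and open $O_\alpha(k)$ centers determined by its solution.
> 2. Open $O\big((2-\alpha)k\ln\rho\big)+O_\alpha(k)$ random centers. Each combines $\Theta(1/(2-\alpha))$ fractional centers with random signs.
> 3. Repair the groups whose cost is still too high.

Step 2 is the main algorithmic idea. Sampling directly from a fractional solution behaves like set cover and uses about $k\ln\rho$ centers. We show that in Euclidean space, after step 1, one random center can replace $\Omega(t)$ such samples if we accept the ratio $2-\Omega(1/t)$. The lower bound shows that this is all the geometry can save.

### 1.3 Related Work

**Socially fair clustering.** For $k$-median, the objective appeared earlier under the name robust clustering [3]. With exactly $k$ centers, Makarychev and Vakilian [4] achieve ratio $O(\log m/\log\log m)$, which matches the hardness result of [5]. Their filtering rule also gives ratio $4/\gamma$ for squared distances with $k/(1-\gamma)$ centers. Ghadiri, Singh and Vempala [6] obtain ratio $(5+2\sqrt6)^2$ with $k+m$ centers. Better ratios are possible in time exponential in $k$ [7, 8].

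**Extra centers.** Filtering is due to Lin and Vitter [10]. Theorem 1(a) combines it with a weighted form of Rankin's packing bound [12]. The corresponding packing statement for Euclidean $k$-center is known; see, for example, [13]. Greedy selection for a truncated objective, as in [11], gives ratio $1+\varepsilon$ with $O(k\log(m/\varepsilon))$ centers. Theorem 1(b) refines that approach and replaces $m$ by $m/k$. Our candidate centers come from an iteration in the style of Bădoiu and Clarkson [14] (see also [8]), and Lemma 5 uses Maurey's empirical method [15].

**Hardness.** With singleton groups, $\Phi$ is the squared $k$-center objective, so Theorem 2 also applies to Euclidean $k$-center. The classical hardness result for that problem [16] concerns exactly $k$ centers. In general metrics, logarithmic lower bounds follow from set cover [17, 18], but those instances need not be Euclidean. Cohen-Addad, Karthik and Lee [19] proposed covering sets by their facets as a source of embeddable instances, and conjectured its hardness as the Johnson Coverage Hypothesis. Guruswami and Sandeep [20] studied the minimization version. We use an embedding of this kind and prove the covering hardness that we need. The proof combines the discrepancy method of Babai, Nisan and Szegedy [21] with the transference ideas of Green and Tao [22] and of Conlon, Fox and Zhao [23].

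## 2 Rounding and Repair

In this section we prove Theorem 1(a) and (b). We will use the following standard identity several times.

**Fact 1.** *Let points $p$ have weights $w_p\ge0$, with total $W>0$ and weighted mean $\mu$. For every $c$,*
$$\sum_p w_p\|p-c\|^2=\frac1{2W}\sum_{p,p'}w_pw_{p'}\|p-p'\|^2+W\|\mu-c\|^2 .$$

### 2.1 Structure of Fractional Solutions

We first restrict the centers to a finite set. The restriction must preserve the cost of every group, so we preserve the cost of every point.

**Lemma 1.** *For fixed rational $\varepsilon_0\in(0,1]$, one can compute in polynomial time a set $F$ with the following property. For every $o\in\mathbb R^d$ there is $c\in F$ such that $\|p-c\|^2\le(1+\varepsilon_0)\|p-o\|^2$ for all $p\in U$.*

*Proof.* Let $s=\varepsilon_0/4$. Start with the point $c\in U$ closest to $o$, so that $\|c-o\|^2=D(o,U)$. If this is zero, we are done. Otherwise, while some $p\in U$ violates the inequality, replace $c$ by $c'=(1-s)c+sp$. By Fact 1 and the bound $(1-s)(1+\varepsilon_0)\ge1+\varepsilon_0/2$,
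$$\|c'-o\|^2=(1-s)\|c-o\|^2+s\|p-o\|^2-s(1-s)\|p-c\|^2\le\|c-o\|^2-\frac{\varepsilon_0^2}8D(o,U).$$
The process therefore stops within $8/\varepsilon_0^2$ steps. Let $F$ contain every point reachable from a point of $U$ by at most this many steps toward points of $U$. ∎

**Definition 1.** A *fractional solution of mass $\kappa$* for $P\subseteq U$ consists of weights $y_c\ge0$ on $F$ with total $\kappa$ and, for each $p\in P$, a probability distribution $z_p$ on $F$ with $z_{pc}\le y_c$ for all $c$. The *fractional cost* of $p$ is $\ell_p=\sum_c z_{pc}\|p-c\|^2$.

By linear programming, we find a fractional solution of mass $k$ for $U$ that minimizes
$$\theta=\max_j\frac1{|A_j|}\sum_{p\in A_j}\ell_p .$$
Let $\mathrm{OPT}_F$ be the optimum over sets of at most $k$ centers from $F$. Lemma 1 gives
$$\theta\le\mathrm{OPT}_F\le(1+\varepsilon_0)\mathrm{OPT}.$$

The next lemma rounds a fractional solution with a guarantee for each point.

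**Lemma 2.** *Given $\lambda>2$ and a fractional solution of mass $\kappa$ for $P$, one can find $S\subseteq P$ with $|S|\le\lambda\kappa/(\lambda-2)$ and $D(p,S)\le\lambda\ell_p$ for all $p\in P$.*

*Proof.* Scan the points by nondecreasing $\ell_p$, and add $p$ to $S$ if $D(p,S)>\lambda\ell_p$. Distinct $p,p'\in S$ satisfy $\|p-p'\|^2>\lambda\max\{\ell_p,\ell_{p'}\}$. Choose $\ell'_p$ slightly larger than $\ell_p$, so that these inequalities still hold with $\ell'$ in place of $\ell$.

Fix $c\in F$. For $p\in S$ let $w_p=z_{pc}/\ell'_p$, and let $W$ be the total of these weights. If $W>0$, Fact 1 gives
$$\sum_{p\in S}w_p\|p-c\|^2\ \ge\ \frac{\lambda}{2W}\sum_{p\in S}w_p\sum_{p'\in S\setminus\{p\}}z_{p'c}\ \ge\ \frac\lambda2\Big(\sum_{p\in S}z_{pc}-y_c\Big).$$
The inequality between the two ends also holds when $W=0$. Summing over $c$ yields $|S|\ge\frac\lambda2(|S|-\kappa)$. ∎

*Proof of Theorem 1(a).* Choose $\lambda\in(2,\alpha)$ with $\lambda/(\lambda-2)\le\beta$, and $\varepsilon_0$ with $\lambda(1+\varepsilon_0)\le\alpha$. Apply Lemma 2. ∎

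From now on, $S_0$ denotes the set given by Lemma 2 with $\lambda=4$. Thus $|S_0|\le2k$ and $D(p,S_0)\le4\ell_p$ for every $p$. If $\theta=0$, then $S_0$ has cost zero, so we assume $\theta>0$.

### 2.2 Repairing Groups with a Shared Sample

Any collection of groups can be brought close to $\theta$ using one shared sample and, on average, a constant number of further centers per group.

**Lemma 3.** *Fix $\varepsilon\in(0,1]$. Given $J\subseteq[m]$, a randomized polynomial-time algorithm returns a set $C$ with $f_j(C)\le(1+\varepsilon)\theta$ for every $j\in J$ and*
$$\mathbb E|C|\le2k+\lceil8k/\varepsilon\rceil+7|J|.$$

*Proof.* Draw $T=\lceil8k/\varepsilon\rceil$ independent centers $c_1,\dots,c_T$ from the distribution $y/k$. For a group $j$ and an integer $h\ge1$, consider the following run.

> **Algorithm 2: Repair$(j,h)$**
>
> Set $C\leftarrow S_0$. For $i=1,\dots,T$:
> 1. While some $c\in F$ has $f_j(C)-f_j(C+c)>\theta/h$, add the first such $c$ to $C$ as a *private* center.
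> 2. Add $c_i$ to $C$.

Since $f_j(S_0)\le4\theta$, the run adds at most $4h$ private centers. We say that it *fails* if $f_j(C)>(1+\varepsilon)\theta$ at the end.

For every $C$, the constraints $z_{pc}\le y_c$ imply
$$\sum_c y_c\big(f_j(C)-f_j(C+c)\big)\ge\frac1{|A_j|}\sum_{p\in A_j}\sum_c z_{pc}\big(D(p,C)-\|p-c\|^2\big)\ge f_j(C)-\theta .$$
Let $I_i$ indicate that $f_j(C)>(1+\varepsilon)\theta$ just before $c_i$ is added. Let $X_i$ be $h/\theta$ times the decrease in $f_j$ caused by $c_i$. Step 1 ensures that $X_i\in[0,1]$. If $I_i=1$, the conditional mean of $X_i$ given $c_1,\dots,c_{i-1}$ is at least $h\varepsilon/k$. In particular, the run cannot fail when $h>k/\varepsilon$.

Using $e^{-x}\le1-x/2$ on $[0,1]$ and conditioning one step at a time, we obtain
$$\mathbb E\prod_{i=1}^T I_ie^{-X_i}\le e^{-Th\varepsilon/(2k)}\le e^{-4h}.$$
On failure, every $I_i$ is $1$ and $\sum_iX_i\le3h$. So the run fails with probability at most $e^{-h}$.

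Let $h_j$ be the least $h$ for which the run succeeds, where all runs use the same sample. Then $\mathbb Eh_j\le\sum_{h\ge0}e^{-h}<7/4$. Return $S_0$, the sample, and the private centers of the runs $(j,h_j)$ for $j\in J$. ∎

### 2.3 Reducing the Number of Groups

It remains to satisfy all but $k$ of the groups, since Lemma 3 then handles the rest with $O(k/\varepsilon)$ centers.

*Proof of Theorem 1(b).* Choose $\varepsilon=\varepsilon_0\le1$ with $(1+\varepsilon)^3\le\alpha$. Put $\Lambda=1+\ln\rho$ and $s=\lceil(4/\varepsilon)\ln\Lambda\rceil$. For a target $\tau\ge\theta$, call group $j$ *unsatisfied* if $f_j(C)>(1+\varepsilon)\tau$, and let
$$\Psi(C)=\sum_{j\text{ unsatisfied}}\big(f_j(C)/\tau\big)^s .$$
Starting from $S_0$, repeatedly add the center of $F$ that minimizes $\Psi$. Stop after
$$T=\big\lceil k(1+1/\ln\rho)(\ln\rho+s\ln4)\big\rceil=k\ln\rho+O(\varepsilon^{-1}k\ln\ln\rho)$$
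steps.

Suppose that $\tau\ge\mathrm{OPT}_F$, and let $O\subseteq F$ attain $\mathrm{OPT}_F$. For an unsatisfied group $j$ and $o\in O$, put $g_o=(f_j(C)-f_j(C+o))/(\varepsilon\tau)$. The gain from adding all of $O$ is at most the sum of the individual gains. Hence $\sum_og_o\ge1$, and so $\sum_o\min\{g_o,1\}\ge1$.

Because $f_j(C)\le4\tau$, adding $o$ multiplies the term of group $j$ by at most
$$(1-\varepsilon g_o/4)^s\le\Lambda^{-g_o}\le1-(1-1/\Lambda)\min\{g_o,1\}.$$
Averaging over $O$ shows that each greedy step multiplies $\Psi$ by at most $1-(1-1/\Lambda)/k$. Initially $\Psi\le m4^s$, so at the end $\Psi\le m/\rho\le k$. At most $k$ groups are then unsatisfied.

Try $\tau=\theta,(1+\varepsilon)\theta,(1+\varepsilon)^2\theta,\dots$ until at most $k$ groups remain unsatisfied. This happens for some $\tau\le(1+\varepsilon)\mathrm{OPT}_F$, and at the latest once $\tau\ge4\theta$. Apply Lemma 3 to the remaining groups, repeating until its output has at most twice the stated expected size. Every group now has cost at most $(1+\varepsilon)\tau\le\alpha\,\mathrm{OPT}$. ∎

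## 3 Merging Fractional Centers

A center drawn from $y/k$ is only guaranteed to help a given point with probability of order $1/k$. The next theorem gains a factor $\Omega(t)$ while keeping the ratio below $2$.

**Theorem 3.** *Fix an integer $t\ge1$ and let $\delta=1/(336t)$. Given a fractional solution of mass $k$ for $U$, one can compute in polynomial time a set $S$ of $O(t^{73}k)$ centers and an efficiently samplable random center $\xi$. Every $p\in U$ satisfies*
$$D(p,S)\le(2-\delta)\ell_p\qquad\text{or}\qquad\Pr\big[\|p-\xi\|^2\le(2-\delta)\ell_p\big]\ge\frac t{200k}.$$

We first replace fractional costs by balls. Consider the points $p$ for which $z_p$ puts mass at least $\delta$ on centers with $\|p-c\|^2\le(1-\delta)\ell_p$. Condition each such $z_p$ on these centers, and replace $y$ by $y/\delta$. This gives a fractional solution of mass $k/\delta$ for those points. Lemma 2 with $\lambda=2+\delta$ then gives $O(k/\delta^2)$ centers, under which each such $p$ costs at most $(2+\delta)(1-\delta)\ell_p\le(2-\delta)\ell_p$. Put these centers in $S$.

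Let $P$ be the set of remaining points. They all have $\ell_p>0$. For $p\in P$ and $c\sim z_p$, the variable $Y=\|p-c\|^2/\ell_p-(1-\delta)$ has mean $\delta$, and its negative part has mean at most $\delta$. Its positive part therefore has mean at most $2\delta$, so $\Pr[Y\le4\delta]\ge1/2$. Define
$$R_p=(1+3\delta)\ell_p,\qquad B_p=\{c\in F:\|p-c\|^2\le R_p\},\qquad\gamma=7\delta=\frac1{48t}.$$
Then $y(B_p)\ge1/2$. Say that a center *serves* $p$ if its squared distance from $p$ is at most $(2-\gamma)R_p$. Since $(2-7\delta)(1+3\delta)\le2-\delta$, it suffices to serve the points of $P$.

### 3.1 Pivots and Anchors

We select some data points as *pivots*. Each $c\in F$ keeps a list of pivots, which is initially empty. Let $L=2/\gamma=96t$. Once the list of $c$ has $L$ entries, these first $L$ entries are the *anchors* of $c$. A point $p$ is *content with* $c\in B_p$ if $c$ has anchors and their average squared distance from $p$ is at most $(2+2\gamma)R_p$.

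> **Algorithm 3: Pivots**
>
> For each $p\in P$, in nondecreasing order of $R_p$:
> 1. If an existing pivot serves $p$, skip $p$.
> 2. Otherwise, let $G_p\subseteq B_p$ be the set of centers with which $p$ is currently content. If $y(G_p)\ge1/4$, mark $p$ as *deferred*.
> 3. Otherwise, make $p$ a pivot and append it to the list of every $c\in B_p\setminus G_p$.

**Lemma 4.** *Every list has fewer than $2L$ entries, and there are at most $8Lk$ pivots.*

*Proof.* Suppose that the list of $c$ reaches $2L$ entries, and translate $c$ to the origin. Let $X$ be the first $L$ entries and $X'$ the next $L$. Let $\mu,\mu'$ be their means, and let $\bar R\le\bar R'$ be their average values of $R$.

Distinct pivots $a,b$ satisfy $\|a-b\|^2>(2-\gamma)\max\{R_a,R_b\}$. By Fact 1,
$$\|\mu\|^2=\frac1L\sum_{a\in X}\|a\|^2-\frac1{2L^2}\sum_{a,b\in X}\|a-b\|^2\le\bar R-\Big(1-\frac\gamma2\Big)\Big(1-\frac1L\Big)\bar R\le\gamma\bar R .$$
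Likewise $\|\mu'\|^2\le\gamma\bar R'$. Hence
$$\frac1{L^2}\sum_{a\in X}\sum_{b\in X'}\|a-b\|^2\le\bar R+\bar R'-2\langle\mu,\mu'\rangle\le(2+2\gamma)\bar R' .$$
But no $b\in X'$ was content with $c$, so the left side exceeds $(2+2\gamma)\bar R'$. This is a contradiction.

Each pivot joins lists of total weight at least $1/4$. The number of pivots is therefore at most $4\cdot2L\sum_cy_c=8Lk$. ∎

Add all pivots to $S$. Only the deferred points remain to be served.

Let every $c$ that has anchors divide its weight $y_c$ equally among them. Let $w_a$ be the total weight received by pivot $a$, so that $\sum_aw_a\le k$. If $w_a>0$, let $\nu_a$ be the probability distribution on $B_a$ proportional to these contributions. For a deferred point $p$, put
$$N_p=\{a:\ w_a>0,\ R_a\le R_p,\ \|p-a\|^2\le(2+5\gamma)R_p\}.$$

Take $c\in G_p$ with $y_c>0$. Its anchors were chosen before $p$ was scanned, and none of them serves $p$. Their squared distances from $p$ thus exceed $(2-\gamma)R_p$, by at most $3\gamma R_p$ on average. By Markov's inequality, at least half of them lie in $N_p$. Therefore
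$$\sum_{a\in N_p}w_a\,\nu_a(B_p)\ge\frac12\,y(G_p)\ge\frac18. \tag{1}$$

### 3.2 Large Overlaps

Merging $t$ samples from $\nu_a$ gains little for a point whose ball would contain several of them. The next lemma serves all such points in advance.

**Lemma 5.** *For each pivot $a$, one can compute at most $2t^{72}$ centers that serve every deferred $p$ with $a\in N_p$ and $\nu_a(B_p)\ge1/t$.*

*Proof.* For each such $p$, let $g_p$ be the mean of $\nu_a$ conditioned on $B_p$. By convexity, $\|p-g_p\|^2\le R_p$. Choose a maximal subset of these means with pairwise distances greater than $\sqrt{R_a}/3$. Since $R_a\le R_p$, each $p$ is within squared distance $\frac{16}9R_p\le(2-\gamma)R_p$ of a chosen mean.

To count the chosen means, let $\bar c$ be the average of $72$ independent samples from $\nu_a$. With probability at least $t^{-72}$, all the samples lie in $B_p$. Conditioned on this event, $\mathbb E\|\bar c-g_p\|^2\le R_a/72$, because $\nu_a$ is supported on $B_a$. Thus
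$$\Pr\big[\|\bar c-g_p\|\le\sqrt{R_a}/6\big]\ge t^{-72}/2 .$$
These events are disjoint for distinct chosen means. ∎

Add these centers to $S$ for every pivot. Now $|S|=O(t^{73}k)$.

### 3.3 The Random Center

If no point is deferred, any $\xi$ will do. Otherwise, choose a pivot $a$ with probability proportional to $w_a$. Draw independent $c_1,\dots,c_t\sim\nu_a$ and independent uniform signs $\sigma_1,\dots,\sigma_t$, and set
$$\xi=a+\frac1{4t}\sum_{i=1}^t\sigma_i(c_i-a).$$
A step toward a center of $B_p$ helps $p$ to first order. Because of the signs, the other steps have a constant chance of hurting $p$ only to second order.

*Proof of Theorem 3.* Let $p$ be a deferred point that $S$ does not serve, and condition on a pivot $a\in N_p$. By Lemma 5, $u:=\nu_a(B_p)<1/t$. The probability that exactly one $c_i$ lies in $B_p$ and that its sign is positive is
$$\tfrac12\,tu(1-u)^{t-1}\ge\frac{tu}{2e}.$$

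Condition on this event and on $c_1,\dots,c_t$. Write $\xi=x+v$, where
$$x=a+\frac1{4t}(c_i-a),\qquad v=\frac1{4t}\sum_{l\ne i}\sigma_l(c_l-a).$$
By convexity,
$$\|p-x\|^2\le\Big(1-\frac1{4t}\Big)(2+5\gamma)R_p+\frac{R_p}{4t}\le\Big(2+5\gamma-\frac1{4t}\Big)R_p .$$

Over the remaining signs, $\mathbb E\|v\|^2\le R_a/(16t)\le R_p/(16t)$. So $\|v\|^2\le R_p/(8t)$ with probability at least $1/2$. Since $v$ and $-v$ have the same distribution, with probability at least $1/4$ we have both this bound and $\langle p-x,v\rangle\ge0$. In that case
$$\|p-\xi\|^2\le\|p-x\|^2+\|v\|^2\le\Big(2+5\gamma-\frac1{8t}\Big)R_p=(2-\gamma)R_p .$$

Summing over $a\in N_p$ and using (1), we find that $\xi$ serves $p$ with probability at least
$$\sum_{a\in N_p}\frac{w_a}k\cdot\frac{t\,\nu_a(B_p)}{8e}\ge\frac t{64ek}\ge\frac t{200k}.$$
∎

We can now analyze Algorithm 1.

*Proof of Theorem 1(c).* Let $\Delta=2-\alpha$. If $\Delta>1/672$, the claim follows from part (b). Otherwise, take $t=\lfloor1/(672\Delta)\rfloor$. Then $1/t\le1344\Delta$ and $\delta=1/(336t)\ge2\Delta$. Set $\varepsilon_0=\delta/8$.

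Open $S_0$, the set $S$ of Theorem 3, and $\lceil(200k/t)\ln(16\rho/\delta)\rceil$ independent copies of $\xi$. A point $p$ has cost above $(2-\delta)\ell_p$ with probability at most $\delta/(16\rho)$, and its cost is always at most $4\ell_p$. The expected contribution of such points to any $f_j$ is therefore at most $\delta\theta/(4\rho)$. By Markov's inequality,
$$\Pr\big[f_j>(2-3\delta/4)\theta\big]\le1/\rho .$$

In expectation, at most $k$ groups exceed this bound. Repair them using Lemma 3 with $\varepsilon=1/2$, which takes at most $25k$ centers in expectation. Repeat the whole experiment until the repair takes at most $50k$. The resulting fair cost is at most
$$(2-3\delta/4)(1+\delta/8)\,\mathrm{OPT}\le(2-\delta/2)\,\mathrm{OPT}\le\alpha\,\mathrm{OPT}.$$
The number of centers is at most $K\Delta k\ln\rho+O_\alpha(k)$ for an absolute constant $K$. ∎

## 4 The Trade-off is Tight

We start from a hard covering problem, turn it into a problem about covering grid points by lines, and then compare Euclidean balls with lines.

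For a set $T$ of vertices in a hypergraph, let $\mathrm{miss}(T)$ be the fraction of edges disjoint from $T$. The following version of Feige's construction [17] is proved in the Appendix.

**Lemma 6.** *Fix an integer $b\ge3$ and let $\eta=e^{-b-2}/(2b+2)$. There is an integer $3\le r\le b^{O(1)}$ for which the following problem is NP-hard. The input consists of disjoint vertex sets $V_1,\dots,V_r$, whose common size $N\ge2$ is a power of two, a nonempty edge set $E\subseteq V_1\times\dots\times V_r$, and an integer $1\le\kappa\le rN$. The task is to distinguish between two cases:*

- *Yes: some set of at most $\kappa$ vertices meets every edge.*
- *No: $\mathrm{miss}(T)\ge\eta$ whenever $|T|\le b\kappa$.*

Put $w=\eta/(b\kappa)$. In the No case, every vertex set $T$, whatever its size, satisfies
$$\mathrm{miss}(T)+w|T|\ge\eta. \tag{2}$$

### 4.1 Covering by Lines

For a finite alphabet $\Omega$, a *line in direction $i$* is a subset of $\Omega^r$ obtained by fixing every coordinate except the $i$th.

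**Lemma 7.** *For fixed $b$ and any constant $B$, an instance of Lemma 6 can be transformed in polynomial time into a set $U\subseteq\Omega^r$ and an integer $k$, with $|U|\ge Bk$ and the following properties.*

- *In the Yes case, at most $k$ lines cover $U$.*
- *In the No case, any family of at most $(b-2)k$ lines misses at least an $\eta/b$ fraction of $U$.*

We first describe the construction. Identify each $V_i$ with the group $G=\mathbb F_2^{\log_2N}$. Let $\mathbb F$ be the field of order $N^c$, where $c$ is a large constant chosen below. Let $\phi:\mathbb F\to G$ be a surjective $\mathbb F_2$-linear map. Put $\Omega=\mathbb F\times G^r$, and write the coordinates of $x\in\Omega^r$ as $x_j=(a_j,s_{j1},\dots,s_{jr})$. Define
$$\lambda_i(x)=\phi\Big(\prod_{j\ne i}a_j\Big)+\sum_{j\ne i}s_{ji}\ \in V_i .$$
This value does not depend on $x_i$, so it labels the line through $x$ in direction $i$. Set
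$$U=\{x:(\lambda_1(x),\dots,\lambda_r(x))\in E\},\qquad k=\kappa|\Omega|^{r-1}/N .$$

Each vertex labels exactly $|\Omega|^{r-1}/N$ lines. The summands $s_{ij}$ also give the following property.

**(P1)** If $x_i$ is uniform and the other coordinates are fixed, then the labels $\lambda_j(x)$ for $j\ne i$ are independent and uniform.

In particular, $|U|=|E||\Omega|^r/N^r$. Hence $|U|/k\ge|\mathbb F|/r$, which is at least $B$ for large $c$.

The product term makes each label hard to predict. For $v\in V_i$, let $\omega_v(x)=N\cdot\mathbf 1[\lambda_i(x)=v]$. This function has mean $1$.

**(P2)** For each $j\ne i$, let $h_j:\Omega^r\to[-1,1]$ depend on neither $x_i$ nor $x_j$. Then for every $v\in V_i$,
$$\Big|\mathbb E_x\Big[(\omega_v-1)\prod_{j\ne i}h_j\Big]\Big|\le N\,(r/|\mathbb F|)^{2^{1-r}} .$$

To prove (P2), write $\omega_v-1$ as the sum of $\chi(v)\chi(\lambda_i)$ over the nontrivial characters $\chi$ of $G$. Apply Cauchy–Schwarz once in each coordinate $j\ne i$, as in [21]. This gives
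$$\Big|\mathbb E\Big[\chi(\lambda_i)\prod_{j\ne i}h_j\Big]\Big|^{2^{r-1}}\le\mathbb E_{x^0,x^1}\prod_{\sigma\in\{0,1\}^{[r]\setminus\{i\}}}\chi\big(\lambda_i(x^\sigma)\big)=\mathbb E\,\chi\Big(\phi\Big(\prod_{j\ne i}(a_j^0+a_j^1)\Big)\Big),$$
where $x^\sigma$ takes its $j$th coordinate from $x^{\sigma_j}$. The summands $s_{ji}$ cancel because each occurs an even number of times. Since $\chi\circ\phi$ is a nontrivial character of $\mathbb F$, the last expectation equals the probability that one of the first $r-2$ factors is zero. This is at most $r/|\mathbb F|$, which proves (P2).

*Proof of Lemma 7.* In the Yes case, take all lines whose labels lie in the vertex cover.

For the No case, consider families $\psi=(\psi_v)$ of nonnegative functions on $\Omega^r$ in which $\psi_v$ does not depend on $x_i$ when $v\in V_i$. Define
$$J(\psi)=\mathbb E_x\Big[\frac1{|E|}\sum_{e\in E}\prod_{v\in e}\psi_v(x)+w\sum_v\big(1-\psi_v(x)\big)\Big].$$
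If every $\psi_v$ is $0/1$-valued, then $J(\psi)\ge\eta$. This follows by applying (2) to $\{v:\psi_v(x)=0\}$ for each $x$.

Now let $\mathcal L$ be a family of lines, and let $\mathrm{miss}(\mathcal L)$ be the fraction of $U$ that it misses. For $v\in V_i$, set
$$\psi_v(x)=\omega_v(x)\cdot\mathbf 1[\text{the line through }x\text{ in direction }i\text{ is not in }\mathcal L].$$
The formulas for $|U|$ and $k$ give
$$J(\psi)=\mathrm{miss}(\mathcal L)+\frac{\eta|\mathcal L|}{bk}.$$

For $i=1,\dots,r$ in turn, we will replace the functions of part $V_i$ by $0/1$-valued functions, increasing $J$ by at most $\eta/(rb)$ each time. It follows that
$$\mathrm{miss}(\mathcal L)+\frac{\eta|\mathcal L|}{bk}\ge\eta-\frac\eta b,$$
which proves the lemma.

*The replacement.* For $v\in V_i$, let $d_v$ be the fraction of edges containing $v$, so that $\sum_{v\in V_i}d_v=1$. Using the current functions, let
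$$g_v=\mathbb E_{e\ni v}\ \mathbb E_{x_i}\prod_{u\in e\setminus\{v\}}\psi_u ,$$
with $g_v=0$ for isolated $v$. Each factor $\psi_u$ is at most $1$ if it has been replaced, and at most $\omega_u$ otherwise. By (P1), $0\le g_v\le1$ everywhere.

The part of $J$ that depends on $\psi_v$ is $\mathbb E[\psi_v(d_vg_v-w)]$. Since $0\le\psi_v\le\omega_v$, it is at least $\mathbb E[\omega_v\min\{d_vg_v-w,0\}]$. Replace $\psi_v$ by $\mathbf 1[d_vg_v<w]$, which does not depend on $x_i$. The new value is $\mathbb E\min\{d_vg_v-w,0\}$. Because $\mathbb E\omega_v=1$, there is no increase when $d_v=0$. Otherwise the increase is at most
$$d_v\,\big|\mathbb E[(\omega_v-1)H(g_v)]\big|,\qquad\text{where } H(g)=\min\{g,\ w/d_v\}.$$

*The error.* The function $H$ is $1$-Lipschitz and maps $[0,1]$ into $[0,1]$. Its Bernstein polynomial of degree $Z$ is therefore uniformly within $1/(2\sqrt Z)$ of it, and the absolute values of its monomial coefficients sum to at most $3^Z$.

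For $l\le Z$, expand $g_v^l$ as an average over $l$ edges and $l$ values of $x_i$. Each term is a product $\prod_{j\ne i}h_j$, where $0\le h_j\le N^l$ and $h_j$ depends on neither $x_i$ nor $x_j$. By (P2) and $\mathbb E|\omega_v-1|\le2$,
$$\big|\mathbb E[(\omega_v-1)H(g_v)]\big|\le\frac1{\sqrt Z}+3^ZN^{rZ}\,(r/N^c)^{2^{1-r}} .$$

Take $Z=\lceil(2rb/\eta)^2\rceil$. Then take $c$ large enough that the second term is at most $\eta/(2rb)$ for every $N\ge2$. Summing over $v\in V_i$ bounds the increase in $J$ by $\eta/(rb)$. Both $r$ and $c$ are constants, so the construction has polynomial size. ∎

### 4.2 From Lines to Balls

Embed $x\in\Omega^r$ in $\{0,1\}^{r|\Omega|}$ by concatenating the indicator vectors of its coordinates. Squared Euclidean distance is then twice the Hamming distance $d_H$. A line lies in a ball of radius $1$, whose center agrees with the line on the fixed blocks and is zero on the free block. The next lemma shows that a ball of radius less than $\sqrt2$ cannot cover much more.

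**Lemma 8.** *Let $1<\alpha<2$ and $q=\lfloor1/(2-\alpha)\rfloor$. There is an integer $Q=O_\alpha(r)$ such that the points of $\Omega^r$ in any ball of squared radius $\alpha$ can be covered by $q$ lines and $Q$ single points.*

*Proof.* Let $X$ be the set of points in the ball. By Fact 1, two independent draws from any distribution on $X$ satisfy $\mathbb E\,d_H(x,x')\le\alpha$. Since $2-\frac1{q+1}>\alpha$, there is an integer $M=M(\alpha)$ with
$$\Big(2-\frac1{q+1}\Big)\Big(1-\frac2M\Big)>\alpha .$$
Call a line *rich* if it contains at least $M$ points of $X$.

Suppose there are $q+1$ rich lines, and select $M$ points of $X$ on each. Draw one of the lines uniformly, and then one of its selected points uniformly. Two draws from the same line have expected distance $1-1/M$. Two distinct lines share at most one point, and a point outside a line is within distance $1$ of at most one point on it. So two draws from distinct lines have expected distance at least $2(1-2/M)$. The overall expectation is at least $(2-\frac1{q+1})(1-\frac2M)>\alpha$, a contradiction. Hence there are at most $q$ rich lines.

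A point of $X$ on no rich line is within distance $1$ of at most $rM$ points of $X$, including itself. If $s$ points of $X$ are pairwise at distance at least $2$, then $2(1-1/s)\le\alpha$, so $s<2(q+1)$. Greedy selection now shows that at most $Q=2(q+1)rM$ points of $X$ lie on no rich line. ∎

*Proof of Theorem 2.* By increasing $\alpha$ slightly without changing $q$, we may assume that it is rational. Apply Lemma 7 with $B=2b^2Q/\eta$, and make each point of $U$ a group.

In the Yes case, $\mathrm{OPT}\le1$, so an $\alpha$-approximate set has fair cost at most $\alpha$.

In the No case, call a set *small* if it is the union of at most $(b-2)k$ lines and at most $bQk$ points. By Lemma 7 and the choice of $B$, a small set misses at least an $\eta/(2b)$ fraction of $U$. By Lemma 8, the points within squared distance $\alpha$ of any $(b-2)k/q$ centers lie in a small set. Any set of at most that many centers therefore has fair cost greater than $\alpha$. Taking $b\ge\beta q+3$ proves (a).

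For (b), let $b=\lfloor\ln\rho-K''\ln\ln\rho\rfloor$, where $K''$ is a large absolute constant. Keep only $\rho k$ independent uniform samples from $U$, with one group for each distinct sampled point. The Yes case still has $\mathrm{OPT}\le1$.

In the No case, we bound the probability that some small set contains the whole sample, using sample compression [24]. Discard the lines and points of that set that contain no sample. Each remaining line is determined by a sample index and a direction. Each remaining point is determined by a sample index. The set is thus described by a subset of $[\rho k]\times\{0,\dots,r\}$ of size at most $sk$, where $s=b(Q+1)$. There are at most $(e\rho(r+1))^{sk}$ such descriptions.

Fix a description of a small set, and condition on the samples that it names. The other samples all fall in the described set with probability at most $\exp(-(\rho-s)k\eta/(2b))$. By a union bound, some small set contains the sample with probability at most
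$$\exp\Big(k\Big[s\ln\big(e\rho(r+1)\big)-(\rho-s)\frac\eta{2b}\Big]\Big).$$

The positive term in the bracket is $O_\alpha((\ln\rho)^{O(1)})$, with an exponent independent of $\alpha$ and $K''$. On the other hand, $\rho\eta/(2b)=\Omega((\ln\rho)^{K''-2})$. For a large enough absolute $K''$ and all sufficiently large $\rho$, the probability is below $1/10$.

An $\alpha$-approximation with at most $(b-2)k/q$ centers would therefore distinguish the two cases with bounded error. This proves (b) with $K'=K''+3$. ∎

## 5 Discussion

When extra centers are allowed, the computational price of social fairness is governed by the number of groups per cluster. If that number is bounded, $O(k)$ centers reach any fixed ratio above $1$. As it grows, every fixed ratio below $2$ requires logarithmically more centers, with a coefficient that vanishes linearly at $2$.

These are worst-case results, and we have not optimized the constants or running times. They do not improve the known ratios for exactly $k$ centers. The quantitative lower bound uses singleton groups and a large constant $m/k$, and we do not claim that it is tight when $m/k$ grows with the input. The leading constant for $3/2\le\alpha<2$ remains open, as does the question of whether $O(k)$ centers suffice at $\alpha=2$ itself.

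## Appendix: Proof of Lemma 6

A Label Cover instance consists of a biregular bipartite graph on $X\cup Y$, alphabets $\Sigma_X$ and $\Sigma_Y$, and a surjection $\pi_{uv}:\Sigma_X\to\Sigma_Y$ for every adjacent pair $u\in X$, $v\in Y$. A labeling $\sigma$ satisfies that pair if $\pi_{uv}(\sigma(u))=\sigma(v)$. Parallel repetition of the clause–variable game for 3SAT-5 gives the following.

**Fact 2** ([17, 25, 26]). *For every fixed $\zeta\in(0,1/2)$, it is NP-hard to distinguish satisfiable Label Cover instances from those in which every labeling satisfies at most a $\zeta$ fraction of the adjacent pairs. This holds with degrees and alphabet sizes at most $\zeta^{-O(1)}$.*

Take $\zeta=1/(16b(b+1)^2(b+2)^2)$, and let $\Gamma(v)$ be the set of neighbors of $v$. The hypergraph has vertex set $X\times\Sigma_X$, and $\kappa=|X|$. For each $v\in Y$ and each function $h:\Sigma_Y\to\Gamma(v)$, create the edge
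$$e_{v,h}=\{(u,a):\ u\in\Gamma(v),\ h(\pi_{uv}(a))=u\}.$$
It is nonempty because the projections are surjective.

*Yes case.* If $\sigma$ satisfies every pair, then $e_{v,h}$ contains $(u,\sigma(u))$ for $u=h(\sigma(v))$. So the $\kappa$ vertices $(u,\sigma(u))$ meet every edge.

*No case.* Let $|T|\le b\kappa$ and $T_u=\{a:(u,a)\in T\}$. For $s\in\Sigma_Y$, let $p_{vs}$ be the fraction of $u\in\Gamma(v)$ with $s\in\pi_{uv}(T_u)$. Then
$$\mathrm{miss}(T)=\mathbb E_v\prod_s(1-p_{vs}).$$
Put $t_v=\sum_sp_{vs}$ and $p_v=\max_sp_{vs}$. Biregularity gives $\mathbb E_vt_v\le b$.

Label each $v$ by a maximizer of $p_{vs}$. Label each $u$ by a random element of $T_u$, or arbitrarily if $T_u$ is empty. For any $M>0$, at most a $b/M$ fraction of the pairs have $|T_u|>M$. The expected fraction of satisfied pairs is therefore at least $(\mathbb E_vp_v-b/M)/M$, and it is at most $\zeta$. Taking $M=\sqrt{b/\zeta}$ gives $\mathbb E_vp_v\le2\sqrt{b\zeta}$.

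By Markov's inequality, both $t_v\le b+1$ and $p_v\le1/(b+2)$ hold with probability at least
$$\frac1{b+1}-2(b+2)\sqrt{b\zeta}=\frac1{2b+2}.$$
For such $v$,
$$\prod_s(1-p_{vs})\ge\exp\Big(-\frac{t_v}{1-p_v}\Big)\ge e^{-b-2}.$$
Hence $\mathrm{miss}(T)\ge\eta$.

*Making the hypergraph partite.* Each vertex shares an edge with at most $b^{O(1)}$ others. Color the vertices greedily so that no edge repeats a color. Use a palette of $r=b^{O(1)}$ colors, with $r\ge3$ and at least one color left unused. Give every edge a new private vertex in each color that it lacks. The edges are now distinct, and each has one vertex of every color.

A private vertex in $T$ can be exchanged for an original vertex of the same edge without increasing $\mathrm{miss}(T)$, so both cases are preserved. Finally, pad the color classes with isolated vertices to a common size $N\ge2$ that is a power of two. ∎
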